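# Nonnegativity of the Williams–Beer Decomposition by Direct Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When finitely many discrete variables carry a finite amount of information about a discrete target, the redundancy measure $I_{\min}$ of Williams and Beer splits that information into nonnegative atoms. The established proofs either expand each atom by inclusion–exclusion or build the atoms from a chain of threshold sets. Here I prove the theorem directly from the recursion that defines the atoms. For a fixed outcome of the target, a most informative predecessor of a node already accounts for all the atoms strictly below that node. A one-paragraph induction shows this, and yields nonnegativity and the closed form of the atoms together. The only outside result used is Jensen's inequality.

## I. Introduction

Mutual information says how much a group of variables reveals about a target, but not how the members of the group share the work. Williams and Beer [1] addressed this question by dividing mutual information into atoms, one for each pattern of redundancy and synergy. The atoms are defined by repeated subtraction, so their sign is not apparent. The main theorem of [1] gives them a closed form and shows that none is negative.

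Two proofs are in use. The original one writes an atom as an alternating sum over meets in a lattice, and then collapses the sum with the maximum–minimums identity. Chicharro and Panzeri [2] examined this argument and pointed out its reliance on the fact that a minimum over a meet is a minimum of minima. A recent review follows the same route for a related measure [3, Proposition 10].

The second proof, the simplest I know of in the literature, uses thresholds. It sorts the information values of the sources, assigns each gap between consecutive values to a suitable node, and verifies that these assignments solve the defining equations. It appears as the layer-cake lemma of Van Santen, Rosseel and Marinazzo [4, Lemma 2] and as the threshold representation of Jansma and Rosas [5, Theorem 1]. The construction is older in the theory of capacities [6, Proposition 3.2]. So is the underlying lattice fact, due to Barthélemy [7]: a normalized function that turns meets into minima has a nonnegative Möbius inverse supported on a chain (see [8, Proposition 5]).

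Here I give a proof with no alternating sums and no thresholds. To evaluate an atom, it selects one most informative predecessor and discards the atoms not under it, all of which vanish. The theorem and its formula belong to Williams and Beer, and only the argument is offered as a contribution. Section II states the theorem, Section III explains the idea, and Section IV compares it with the threshold proof. The appendices contain the complete proofs.

## II. Redundancy and Partial Information

Let $S$ and ${\bf R}=\{R_1,\ldots,R_{n-1}\}$, $n\ge2$, be discrete random variables with $I(S;{\bf R})<\infty$. The last condition is automatic for finite alphabets. Only outcomes with $p(s)>0$ are considered. The *specific information* that ${\bf A}\subseteq{\bf R}$ provides about $s$ is

$$
I(S=s;{\bf A})=\sum_{\bf a}p({\bf a}|s)\log\frac{p(s|{\bf a})}{p(s)}, \tag{1}
$$

and its average over $s$ is $I(S;{\bf A})$.

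A *source* is a nonempty subset of ${\bf R}$. A *node* is a nonempty collection of sources, none of which contains another. Nodes are abbreviated by indices, so that $\{1\}\{23\}$ stands for $\{\{R_1\},\{R_2,R_3\}\}$. They are partially ordered (Appendix A) by

$$
\beta\preccurlyeq\alpha\iff\text{every source in }\alpha\text{ contains a source in }\beta. \tag{2}
$$

Call $\beta$ a *predecessor* of $\alpha$ if $\beta\prec\alpha$, and write $\alpha^-$ for the set of maximal predecessors. Throughout, a maximum over the empty set is $0$.

The redundancy of a node, for one outcome and on average, is

$$
F_s(\alpha)=\min_{{\bf A}\in\alpha}I(S=s;{\bf A}),\qquad I_{\min}(S;\alpha)=\sum_sp(s)F_s(\alpha). \tag{3}
$$

The *atoms* $\Pi_{\bf R}$ are determined, from the bottom of the order upward, by

$$
I_{\min}(S;\alpha)=\sum_{\beta\preccurlyeq\alpha}\Pi_{\bf R}(S;\beta). \tag{4}
$$

The result to be proved, Theorems 4 and 5 of [1], is that every node satisfies

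$$
\Pi_{\bf R}(S;\alpha)=I_{\min}(S;\alpha)-\sum_sp(s)\max_{\beta\in\alpha^-}\min_{{\bf B}\in\beta}I(S=s;{\bf B})\ \ge\ 0. \tag{5}
$$

Taking $\alpha=\{{\bf A}\}$ in Eq. (4) then splits the information of each source into nonnegative parts:

$$
I(S;{\bf A})=\sum_{\beta\preccurlyeq\{{\bf A}\}}\Pi_{\bf R}(S;\beta). \tag{6}
$$

## III. The Most Informative Predecessor

Since Eq. (4) is linear, we may treat one outcome at a time. Define $\pi_s$ by

$$
F_s(\alpha)=\sum_{\beta\preccurlyeq\alpha}\pi_s(\beta). \tag{7}
$$

Begin with ${\bf R}=\{R_1,R_2\}$, and suppose that $R_1$ is at least as informative about $s$ as $R_2$. The node $\{2\}$ then has the same redundancy as its predecessor $\{1\}\{2\}$, so its atom is zero. The atoms strictly below $\{12\}$ therefore add up to $F_s(\{1\})$, and the synergy is $F_s(\{12\})-F_s(\{1\})\ge0$.

The same reasoning works for any number of variables. Given $\alpha$, choose a predecessor $\gamma$ with $F_s(\gamma)$ as large as possible. If another predecessor $\beta$ is not below $\gamma$, then pooling the sources of $\beta$ and $\gamma$ gives a node strictly below $\beta$ with no loss of redundancy. By induction, the atom of $\beta$ is zero. What remains are the atoms at or below $\gamma$, and these sum to $F_s(\gamma)$ by definition. Hence

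$$
\pi_s(\alpha)=F_s(\alpha)-\max_{\beta\prec\alpha}F_s(\beta)\ \ge\ 0, \tag{8}
$$

and averaging over $s$ gives Eq. (5) (Appendix B).

For an illustration taken from [1], let $(S,R_1,R_2)$ be uniform on $(0,0,0)$, $(1,0,1)$ and $(2,1,0)$, and put $c=\log_2(3/2)$. With the nodes listed in the order $\{1\}\{2\}$, $\{1\}$, $\{2\}$, $\{12\}$, the values in bits are as follows.

| $s$ | $F_s$ | $\pi_s$, from Eq. (8) |
|---|---|---|
| 0 | $c,\ c,\ c,\ c+1$ | $c,\ 0,\ 0,\ 1$ |
| 1 | $c,\ c,\ c+1,\ c+1$ | $c,\ 0,\ 1,\ 0$ |
| 2 | $c,\ c+1,\ c,\ c+1$ | $c,\ 1,\ 0,\ 0$ |

The averaged atoms are $c,\frac13,\frac13,\frac13$. The best predecessor of $\{12\}$ changes with $s$, which is why the maximum in Eq. (5) must stay inside the sum.

## IV. Why Thresholds Are Not Needed

The threshold proof and the present one begin and end alike. Both need specific information to be nonnegative and monotone, and both finish by averaging over $s$. In between, the threshold proof takes the following steps.

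1. Sort the distinct positive values of $I(S=s;{\bf A})$ as $t_1<\cdots<t_r$, with $t_0=0$. Let $\lambda_k$ consist of the minimal sources with $I(S=s;{\bf A})\ge t_k$.
2. Prove that $\lambda_k\preccurlyeq\alpha$ if and only if $F_s(\alpha)\ge t_k$.
3. Give $\lambda_k$ the weight $t_k-t_{k-1}$, and check by telescoping that these weights solve Eq. (7).
4. Identify the weights with $\pi_s$, using the uniqueness that follows from induction up the order.
5. To obtain the closed form in Eq. (5), determine which $\lambda_k$ lie at or below some member of $\alpha^-$, and sum their weights.

The present proof keeps one induction up the order. It replaces the other four steps by the choice of $\gamma$ and the comparison of $\beta$ with one node beneath it. No candidate solution is constructed, so none has to be verified or converted into the closed form. The closed form is itself the induction hypothesis.

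Nothing is lost by this shortcut. The threshold description, which is the more useful one for computation, follows from Eq. (8) in a few lines (Theorem 3 in Appendix B).

## V. Discussion

The induction uses little about either information or order. Of information, it needs a nonnegative function on sources that is monotone under inclusion. It therefore also gives the known nonnegativity of the minimum mutual information decomposition [3], on replacing $I(S=s;{\bf A})$ by $I(S;{\bf A})$. Of order, it needs any two nodes to have a common lower bound made from their own sources. It does not use the fact that the nodes form a lattice.

The vanishing step has a familiar relative in the theory of Möbius inversion: if a function on a finite lattice is unchanged by taking meets with a fixed element, then its inverse is supported below that element (compare [6, Proposition 2.6]). The point here is that a most informative predecessor plays this role among the predecessors of $\alpha$. I know Barthélemy's theorem through its statement in [8], and have not compared the induction with his original proof.

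## Appendix A: The Ordering of Nodes

The relation in Eq. (2) is reflexive and transitive because inclusion is. Suppose that $\alpha\preccurlyeq\beta\preccurlyeq\alpha$ and ${\bf A}\in\alpha$. Then ${\bf A}\supseteq{\bf B}\supseteq{\bf A}'$ for some ${\bf B}\in\beta$ and ${\bf A}'\in\alpha$. No source of $\alpha$ contains another, so ${\bf A}={\bf B}={\bf A}'$. Thus $\alpha\subseteq\beta$, and by symmetry $\alpha=\beta$. The nodes therefore form a finite partially ordered set, and Eqs. (4) and (7) determine their solutions recursively.

For a nonempty collection $\mathcal C$ of sources, let $\underline{\mathcal C}$ be the set of its inclusion-minimal members. This is a node contained in $\mathcal C$. Every member of $\mathcal C$ contains a minimal member, so

$$
\underline{\mathcal C}\preccurlyeq\alpha\quad\text{for every node }\alpha\subseteq\mathcal C. \tag{A1}
$$

## Appendix B: Supporting Proofs

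The first statement is a standard data-processing inequality, also used in [1].

**Lemma 1.** *If ${\bf A}\subseteq{\bf B}\subseteq{\bf R}$, then $0\le I(S=s;{\bf A})\le I(S=s;{\bf B})<\infty$.*

*Proof.* The function $\varphi(x)=x\log x$, with $\varphi(0)=0$, is convex and bounded on $[0,1/p(s)]$. By Bayes' rule,

$$
I(S=s;{\bf A})=\sum_{\bf a}p({\bf a})\,\varphi\!\left(\frac{p(s|{\bf a})}{p(s)}\right),
$$

which is finite. Since ${\bf b}$ determines ${\bf a}$, we have $p(s|{\bf a})=\sum_{\bf b}p({\bf b}|{\bf a})\,p(s|{\bf b})$. Applying Jensen's inequality to each term gives $I(S=s;{\bf A})\le I(S=s;{\bf B})$. In particular, $I(S=s;{\bf A})\ge I(S=s;\emptyset)=\varphi(1)=0$. ∎

**Theorem 1.** *For every outcome $s$ and every node $\alpha$,*

$$
\pi_s(\alpha)=F_s(\alpha)-\max_{\beta\prec\alpha}F_s(\beta)\ \ge\ 0.
$$

*Proof.* By Lemma 1 and Eq. (2), $F_s$ is nonnegative and monotone, which gives the inequality. We prove the equality by induction up the order. If $\alpha$ has no predecessor, it is Eq. (7). Otherwise choose $\gamma\prec\alpha$ maximizing $F_s$. Given $\beta\prec\alpha$ with $\beta\not\preccurlyeq\gamma$, put $\delta=\underline{\beta\cup\gamma}$. By Eq. (A1), $\delta\preccurlyeq\beta$ and $\delta\preccurlyeq\gamma$, so $\delta\prec\beta$. Since $\delta\subseteq\beta\cup\gamma$,

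$$
F_s(\delta)\ge\min\{F_s(\beta),F_s(\gamma)\}=F_s(\beta).
$$

The theorem at $\beta$ now gives $0\le\pi_s(\beta)\le F_s(\beta)-F_s(\delta)\le0$. Dropping these zero terms from Eq. (7) leaves

$$
F_s(\alpha)=\pi_s(\alpha)+\sum_{\beta\preccurlyeq\gamma}\pi_s(\beta)=\pi_s(\alpha)+F_s(\gamma).\qquad\blacksquare
$$

**Theorem 2 (Williams and Beer).** *For discrete $S,R_1,\ldots,R_{n-1}$ with $I(S;{\bf R})<\infty$, every atom $\Pi_{\bf R}(S;\alpha)$ has the closed form in Eq. (5) and is nonnegative.*

*Proof.* Since $0\le\pi_s(\alpha)\le F_s(\alpha)\le I(S=s;{\bf R})$, all averages over $s$ converge. Averaging Eq. (7) shows that $\sum_sp(s)\pi_s$ satisfies Eq. (4), and so equals $\Pi_{\bf R}$. Because $F_s$ is monotone, the maximum in Theorem 1 may be restricted to $\alpha^-$. Averaging that theorem gives Eq. (5). ∎

This completes the proof of the main theorem. The remaining statement is not needed for it, and recovers the threshold description of [4, 5].

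**Theorem 3.** *Fix $s$, and define $t_k$ and $\lambda_k$ as in Section IV. Then $\lambda_1\prec\cdots\prec\lambda_r$ and $\pi_s(\lambda_k)=t_k-t_{k-1}$, while $\pi_s$ vanishes at every other node.*

*Proof.* A source of value $t_k$ contains a member of $\lambda_k$, so $F_s(\lambda_k)=t_k$ by Lemma 1. By Eq. (A1), $\lambda_k\preccurlyeq\alpha$ whenever $F_s(\alpha)\ge t_k$. In particular, the $\lambda_k$ form a strictly increasing chain. Any other node $\alpha$ has either $F_s(\alpha)=0$, or $F_s(\alpha)=t_k$ and $\lambda_k\prec\alpha$ for some $k\ge1$. In both cases $\pi_s(\alpha)=0$ by Theorem 1. Equation (7) at $\lambda_k$ therefore reads $t_k=\sum_{j\le k}\pi_s(\lambda_j)$, and taking differences gives the stated values. ∎
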